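# Boundary estimation when the measurement error is normal only by the central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The noise in a stochastic frontier model is commonly taken to be normal because it aggregates many small shocks. This paper asks how many shocks that argument needs.

We consider a constant frontier and an efficiency density with $m\ge1$ bounded derivatives and a jump at the frontier that is bounded away from zero. The noise is a normalized sum of at least $N$ i.i.d. centred shocks with unknown distribution. The frontier and the noise level lie in fixed compact intervals. We determine the minimax risks for the frontier, the noise level and the jump, up to constants, for every sample size $n\ge3$ and every $N\ge 3$.

If an exponential moment of the shocks is bounded, the rates of the exactly normal model are retained if and only if eventually $N\ge(\log n)^{3+c}$ for some $c>0$. If only a moment of order $p>2$ is bounded, the condition becomes $N\ge n^c$. In both cases the largest identified set shrinks polynomially in $N$, and we find its exact order. A minimum distance estimator attains the minimax rates without knowing $N$.

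**Key words:** central limit theorem, deconvolution, minimax rate, partial identification, stochastic frontier estimation

## 1 Introduction

In productivity analysis the output of a firm is compared with the largest output that its inputs allow. In the *stochastic* frontier models that go back to Aigner et al. (1977), the observed gap has two sources: a one-sided inefficiency and a two-sided noise. Locating the frontier requires separating them.

Kneip, Simar and Van Keilegom (2012), henceforth KSV, showed that this can be done without a parametric model for inefficiency. In their basic model one observes an i.i.d. sample
$$Y_i=X_i\exp(V_i),\qquad i=1,\dots,n. \tag{1.1}$$
Here $X_i/\tau$ has an unknown density $h$ on $[0,1]$ with $h(1)>0$, and $V_i$ is independent of $X_i$ and normal with mean zero and unknown variance $\sigma^2$. When $h$ has $m$ derivatives, their Theorem 3.5 gives the rates $(\log n)^{-m/2}$, $(\log n)^{-(m+1)/2}$ and $(\log n)^{-(m+2)/2}$ for $h(1)$, $\tau$ and $\sigma$.

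KSV motivate normality by the central limit theorem. They also stress that identification rests on normality. But the central limit theorem gives only approximate normality, and logarithmic rates signal great sensitivity to small changes in the law of the data. It is therefore not clear that the motivation supports the conclusion. To decide this we take it literally and suppose that
$$V=\frac{\xi_1+\dots+\xi_N}{\sqrt N}, \tag{1.2}$$
where the shocks $\xi_j$ are i.i.d. with mean zero and an unknown, possibly skewed, distribution. How well is $\tau$ then identified? How large must $N$ be before nothing is lost relative to normal noise?

The Berry–Esseen theorem suggests pessimistic answers. It bounds the departure from normality by $N^{-1/2}$. Combined with logarithmic stability, this locates $\tau$ only to within a power of $1/\log N$, and it suggests that $N$ must be a power of $n$.

Under the assumptions of Section 2, which include $m\ge1$, the answers are as follows.

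- If the shocks have a bounded exponential moment, the largest identified set for $\tau$ has diameter of order $(\log N/\sqrt N)^{m+1}$. The normal rates are retained exactly when $N$ eventually exceeds $(\log n)^{3+c}$ for some $c>0$. Thus the departure from normality may be far larger than the sampling error at no cost in rate.
- If only a moment of order $p>2$ is bounded, the diameter is still polynomially small, of order $N^{-(m+1)(p-2)/(2m+2p)}$. However, the normal rates now do require $N$ to be a power of $n$, however large $p$ is.

Both statements come with a formula for the minimax risk, up to constants, that holds for all $n$ and $N$. The benchmark rates under exactly normal noise are a limiting case. They are the cubes of the rates quoted above.

KSV is the closest earlier work. Endpoint estimation with a known error law is studied by Goldenshluger and Tsybakov (2004), Delaigle and Gijbels (2006) and Brunel et al. (2021). Butucea and Matias (2005) treat deconvolution with an unknown scale, and Meister (2004) shows how damaging a misspecified error density can be. Hall and Simar (2002) allow an unknown symmetric error with vanishing variance, and Florens et al. (2020) use symmetry to identify the boundary. In (1.2) the noise is neither small nor symmetric.

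Several of our tools are borrowed. The reduction to a modulus of continuity follows Donoho and Liu (1991). Passing from the Kolmogorov distance to transforms on a growing disc is standard in the stability theory of Cramér's decomposition theorem (Linnik and Ostrovskii, 1977). Polyanskiy and Wu (2019) use complex interpolation and Laguerre expansions to compute moduli in other mixture problems. The additional difficulty here is that the transform to be continued analytically is multiplied by the exponential of an unknown function, which must be controlled at the same time.

Section 2 defines the model and the estimator, Section 3 states the results, and Section 4 illustrates the rates. All proofs are in Section 5.

## 2 Estimation procedure

### 2.1 The model

Fix an integer $m\ge1$ and constants $0<\tau_{min}<\tau_{max}$, $0<\sigma_{min}<\sigma_{max}$ and $0<h_{min}<1<h_{max}$. We assume the following.

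**(A1)** $\tau\in[\tau_{min},\tau_{max}]$, and $\sigma^2=\operatorname{Var}(V)$ satisfies $\sigma\in[\sigma_{min},\sigma_{max}]$.

**(A2)** The density $h$ is $m$ times continuously differentiable on $[0,1]$, with $h(1)\ge h_{min}$ and $\sup|h^{(j)}|\le h_{max}$ for $0\le j\le m$.

**(A3)** $E\xi_1=0$ and $E\Psi(\xi_1)\le2$, where $\Psi$ is one of the functions
$$\text{(E)}\quad\Psi(z)=e^{|z|/B},\qquad\qquad\text{(M)}\quad\Psi(z)=(1+|z|/B)^p,\quad p>2 .$$
The constant $B$ is large enough that the inequality is strict for a centred normal shock of variance $\sigma_{max}^2$.

Case (E) is Cramér's condition and case (M) is Lyapunov's.

Let $\Theta_N$ be the set of all $\vartheta=(h,\tau,\text{law of }V)$ that satisfy (A1)–(A3) with $V$ a normalized sum of *at least* $N$ shocks. These sets decrease in $N$, and each contains the set $\Theta_\infty$ of parameters with normal noise. Let $G_\vartheta$ be the distribution function of $\log Y$. The quantities to be estimated are
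$$\pi_0(\vartheta)=h(1),\qquad\pi_1(\vartheta)=\tau,\qquad\pi_2(\vartheta)=\sigma .$$

### 2.2 The estimator

We fit the most nearly normal model that the data allow, in the spirit of the neighbourhood procedures of Donoho (1988). Let $G_n$ be the empirical distribution function of the $\log Y_i$. Let $\widehat N$ be the largest integer in $[3,n]$ for which some $\vartheta\in\Theta_{\widehat N}$ satisfies
$$\sup_y|G_\vartheta(y)-G_n(y)|<n^{-1/4},\tag{2.1}$$
and let $\widehat\vartheta$ be such a $\vartheta$. If there is none, take a fixed element of $\Theta_\infty$. For measurability, choose the first solution in a fixed countable subset whose distribution functions are uniformly dense.

The estimator uses $m$, $\Psi$ and the bounds in (A1) and (A2), but not $N$. Its numerical implementation is not studied here.

## 3 Asymptotic results

Throughout, $c$ and $C$ denote positive constants depending only on $m$, $\Psi$ and the bounds in (A1) and (A2). The same applies to the constants implied by $\asymp$ and $O(\cdot)$. For $L\ge1$ and $N\ge3$ define
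$$\delta(L,N)=\frac{\log N}{\sqrt N}+\frac1{L^{3/2}}\left(\frac{\log N}{\log\big(2+L^{-3/2}\sqrt N\log N\big)}\right)^2\qquad\text{in case (E)},$$
and, with $\kappa=(p-2)/(2m+2p)$,
$$\delta(L,N)=N^{-\kappa}+\frac1{L^{3/2}}+\frac1{L^{1/2}\log\big(2+L^{-1/2}N^{\kappa}\big)}\qquad\text{in case (M)}.$$
Put $\delta_{n,N}=\delta(\log n,N)$. Let $\delta_N$ be the limit as $L\to\infty$, which is $\log N/\sqrt N$ in case (E) and $N^{-\kappa}$ in case (M).

**Theorem 3.1** *Assume (A1)–(A3). For $N\ge3$ and $j=0,1,2$,*
$$\sup\big\{|\pi_j(\vartheta_1)-\pi_j(\vartheta_2)|:\ \vartheta_1,\vartheta_2\in\Theta_N,\ G_{\vartheta_1}=G_{\vartheta_2}\big\}\asymp\delta_N^{\,m+j}.$$

**Theorem 3.2** *Assume (A1)–(A3). For all $n,N\ge3$ and $j=0,1,2$:*

*a) The estimator of Section 2.2 satisfies*
$$\sup_{\vartheta\in\Theta_N}E_\vartheta|\pi_j(\widehat\vartheta)-\pi_j(\vartheta)|\le C\delta_{n,N}^{\,m+j}.$$

*b) Every estimator $\widetilde\pi_j$, even one that uses $N$, satisfies*
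$$\sup_{\vartheta\in\Theta_N}E_\vartheta|\widetilde\pi_j-\pi_j(\vartheta)|\ge c\,\delta_{n,N}^{\,m+j}.$$

**Corollary 3.3** *Assume (A1)–(A3) and let $j\in\{0,1,2\}$. The minimax risk for $\pi_j$ over $\Theta_\infty$ is of order $(\log n)^{-3(m+j)/2}$. The minimax risk over $\Theta_{N_n}$ is of this same order if and only if*
$$\liminf_{n\to\infty}\frac{\log N_n}{\log\log n}>3\quad\text{in case (E)},\qquad\qquad\liminf_{n\to\infty}\frac{\log N_n}{\log n}>0\quad\text{in case (M)}.$$

The upper bounds follow from an inequality that does not refer to any estimation method.

**Theorem 3.4** *Assume (A1)–(A3), and let $N\ge3$ and $L\ge1$. If $\vartheta_1,\vartheta_2\in\Theta_N$ and $\sup|G_{\vartheta_1}-G_{\vartheta_2}|\le e^{-L}$, then*
$$|\pi_j(\vartheta_1)-\pi_j(\vartheta_2)|\le C\,\delta(L,N)^{m+j},\qquad j=0,1,2 .$$

**Remark 3.1** It follows that any estimator with values in $\Theta_N$ that fits the law of $Y$ at a polynomial rate has errors $O_P(\delta_{n,N}^{m+j})$. Under normal noise and for $m\ge1$, this covers the estimators in Theorem 3.5 of KSV. Their histogram estimator does not satisfy (A2), and no claim is made about it.

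**Remark 3.2** The quantity $\delta_N$ has a simple meaning. Moving a fraction $\delta^m$ of the firms down by a log distance of order $\delta$ is compatible with (A2). The same displacement results if each $\xi_j$ has a jump of size $\delta\sqrt N$ with probability $\delta^m/N$. Condition (A3) allows this as long as $\delta^m\Psi(\delta\sqrt N)=O(N)$, and the largest such $\delta$ is of order $\delta_N$. Theorem 3.1 shows that no other way of confusing noise with inefficiency does more harm.

## 4 Illustrations

Take $m=2$, the main case in KSV. The risks for $\tau$ and $\sigma$ are then of order $\delta_{n,N}^3$ and $\delta_{n,N}^4$. Table 1 compares an exponential moment with a third moment.

Table 1: *Order of $\delta_{n,N}$ for $m=2$, with $L=\log n$.*

| $N$ | Case (E) | Case (M), $p=3$ |
|---|---|---|
| $L^a$, $0<a<3$ | $L^{-a/2}\log L$ | $L^{-a/10}$ |
| $L^3$ | $L^{-3/2}(\log L/\log\log L)^2$ | $L^{-3/10}$ |
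| $L^a$, $3<a\le5$ | $L^{-3/2}$ | $L^{-a/10}$ |
| $L^a$, $a>5$ | $L^{-3/2}$ | $L^{-1/2}/\log L$ |
| $\exp(L^a)$, $0<a<1$ | $L^{-3/2}$ | $L^{-1/2-a}$ |
| $n^a$, $a>0$ | $L^{-3/2}$ | $L^{-3/2}$ |

The Berry–Esseen bound has order $N^{-1/2}$ in both columns, so that bound does not determine the risk. The fourth row also shows that the rates obtained by KSV, which correspond to $\delta=L^{-1/2}$, are minimax up to powers of $\log\log n$ in a much larger model than theirs.

## 5 Appendix

We first record some facts about $\delta=\delta(L,N)$. In case (E) put
$$T=L^{3/2},\qquad x=\frac{\sqrt N\log N}{T},\qquad J=\frac{\log N}{\log(2+x)} .$$
Then $1/2\le J\le C\log(2+T)$. For the upper bound, note that $J\le4$ when $N>(2+T)^4$. In case (M) put $x=N^\kappa/\sqrt L$. In both cases $\delta\asymp\delta_N$ for $x\le1$, while for $x\ge1$
$$\delta\asymp \frac{J^2}{T}\quad\text{in case (E)},\qquad\delta\asymp\frac1{\sqrt L\,\min\{L,\log(2+x)\}}\quad\text{in case (M)}.\tag{5.1}$$
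Moreover $cL^{-3/2}\le\delta\le C$, and multiplying $L$ by a constant changes $\delta$ by at most a constant factor. If $x\ge1$ and $L$ is large, then $N$ is large and $L/N$ is small.

### 5.1 Two lemmas on analytic continuation

Let $h_1,h_2$ satisfy (A2), and put $f_i(u)=e^{-u}h_i(e^{-u})$. Then $|f_i^{(j)}(u)|\le Ce^{-u}$ for $j\le m$. The function
$$\phi_i(s)=s\int_0^1t^sh_i(t)\,dt=s\int_0^\infty e^{-su}f_i(u)\,du$$
is analytic for $\operatorname{Re}s>-1$. Integration by parts gives
$$\phi_i(s)-h_i(1)=\int_0^\infty e^{-su}f_i'(u)\,du=O\Big(\frac1{1+\operatorname{Re}s}\Big),\qquad\operatorname{Re}s\ge0,\tag{5.2}$$
$$\phi_i(s)=\sum_{j=0}^{m-1}f_i^{(j)}(0)s^{-j}+O\Big(\frac{|s|^{1-m}}{\operatorname{Re}s}\Big),\qquad\operatorname{Re}s>0.\tag{5.3}$$

Let $k\ge2$ be an integer. Call a function $D$ *$(k,R)$-admissible* if it is analytic on $|s|\le2R$, is real on the real axis, vanishes at $0$, and differs on that disc by at most $R^{-m}$ from its Taylor polynomial $D_k$ of degree $k$. This property is preserved when $R$ decreases.

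Put $W=\phi_1-e^D\phi_2$ and $\gamma_j=f_1^{(j)}(0)-f_2^{(j)}(0)$. By (5.2) and (5.3),
$$|W(s)|\le\sum_{j<m}|\gamma_j||s|^{-j}+C\frac{|s|^{1-m}}{\operatorname{Re}s}+C|e^{D(s)}-1|.\tag{5.4}$$
Write $a=R/k$ and define
$$\Omega_R=\{|s-R|\le R\},\qquad\Omega_R'=\{|s-R|\le R-a\},\qquad\varepsilon(R)=\sup_{\Omega_R'}|W|,$$
$$\mu(R)=\sup_{\Omega_R}|D|+\sum_{j<m}|\gamma_j|a^{-j}+a|D'(0)|+a^2|D''(0)| .$$
The constants in the next two lemmas do not depend on $k$.

**Lemma 5.1** *There are constants $c_0,C_0$ such that, if $D$ is $(k,R)$-admissible, $a\ge C_0$ and $\varepsilon(R)\le c_0$, then $\mu(R)\le C_0\{\varepsilon(R)+a^{-m}\}$.*

**Proof.** Put $\beta=\varepsilon(R)+a^{-m}$. On $\Omega_R'$ we have $\operatorname{Re}s\ge a$. By (5.2), the functions $\phi_1$, $\phi_2$ and $\phi_1-W$ therefore have real part at least $h_{min}/2$ there. With principal logarithms,
$$D=\log(\phi_1-W)-\log\phi_2\quad\text{on }\Omega_R',$$
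because both sides have the same exponential and are real at $s=R$.

Let $l_{ij}$, $j<m$, be the Taylor coefficients at $z=0$ of $\log\sum_{j<m}f_i^{(j)}(0)z^j$. They are bounded, since $f_i(0)\ge h_{min}$. Put $P(s)=\sum_{j<m}(l_{1j}-l_{2j})s^{-j}$ and $S=D_k-P$. By (5.3), $|S|\le C\beta$ on $\Omega_R'$.

The point $2a$ lies in $\Omega_R'$ at distance $a$ from its boundary, so $|s/(s-2a)|\le3$ on that boundary. The function
$$S(s)\Big(\frac s{s-2a}\Big)^{m-1}\Big(\frac{R-a}{s-R}\Big)^k$$
is analytic outside $\Omega_R'$, including at infinity. By the maximum principle it is bounded there by $C\beta$. Since $\{(k+1)/(k-1)\}^k\le9$, it follows that
$$|S(s)|\le C\beta\qquad\text{whenever }|s|\ge a\text{ and }|s-R|\le R+a.\tag{5.5}$$

This region contains the circle $|s|=a$. Cauchy's inequalities for the Laurent coefficients of $S$, together with $D_k(0)=0$, bound each of $|l_{1j}-l_{2j}|a^{-j}$, $a|D'(0)|$ and $a^2|D''(0)|$ by $C\beta$. Each $f_i^{(j)}(0)$ is a smooth function of $l_{i0},\dots,l_{ij}$, so also $|\gamma_j|a^{-j}\le C\beta$.

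Finally, $|P|\le C\beta$ for $|s|\ge a$. Hence $|D_k|\le C\beta$ in the region (5.5), and then also for $|s|\le a$ by the maximum principle. These two sets cover $\Omega_R$. □

The next lemma extends this control from radius $r$ to a radius of order $r\ell/k$.

**Lemma 5.2** *Given $C_1$, there are constants $A$ and $C$ with the following property. Let $r\ge Ak$, $\ell>0$ and $r/2\le R_*\le\max\{r/2,\ r\ell/(Ak)\}$. Suppose that $D$ is $(k,R_*)$-admissible and that*
$$|s^mW(s)|\le C_1e^{-\ell}\qquad\text{for }|s|\le r,\ \operatorname{Re}s\ge0.\tag{5.6}$$
*Then $\mu(R_*)\le C(k/R_*)^m$.*

**Proof.** The constants $C$ in this proof do not depend on $A$. For $R\ge r/2$ we have $a\ge A/2$. At $R=r/2$, condition (5.6) gives $\varepsilon(R)\le C_1a^{-m}$. For large $A$, Lemma 5.1 then gives $\mu(R)\le Ca^{-m}\le1/2$. We may therefore assume that $R_*>r/2$.

Let $R\in[r/2,R_*]$ and suppose that $\mu(R)\le1$. Put $F(s)=(s/R)^{m+1}W(s)$ and $M=\mu(R)+a^{-m}$. On $\Omega_R$ we have $\operatorname{Re}s\ge|s|^2/(2R)$, so (5.4) gives $|F|\le CM$. On the arc $|s|=r$ within $\Omega_R$, (5.6) gives $|F|\le CMe^{-\ell}$.

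The function $\exp\{r\ell(1/s-1/(2R))\}$ has modulus $1$ on $\partial\Omega_R\setminus\{0\}$ and modulus at most $e^\ell$ on that arc. By the maximum principle, its product with $F$ is bounded by $CM$ on $\Omega_R\cap\{|s|\ge r\}$.

For $s\in\Omega_R'$,
$$r\ell\Big(\operatorname{Re}\frac1s-\frac1{2R}\Big)=r\ell\,\frac{R^2-|s-R|^2}{2R|s|^2}\ge\frac{r\ell a}{2|s|^2}\ge\frac{AR^2}{2|s|^2}.$$
Thus, for $s\in\Omega_R'$ with $|s|\ge r$,
$$|W(s)|\le CM\sup_{y>0}y^{m+1}e^{-Ay^2/2}\le CM/A .$$
On the rest of $\Omega_R'$, (5.6) gives $|W|\le C_1a^{-m}$. Hence $\varepsilon(R)\le C\mu(R)/A+Ca^{-m}$.

For large $A$, Lemma 5.1 applies and gives $\mu(R)\le\mu(R)/2+Ca^{-m}$. We have shown that $\mu(R)\le1$ implies $\mu(R)\le Ca^{-m}\le1/2$. Since $\mu$ is continuous, this bound holds on all of $[r/2,R_*]$. □

### 5.2 Upper bounds

**Proof of Theorem 3.4.** By decreasing $L$ if necessary, we may assume that $x\ge1$. Since the $\pi_j$ are bounded, we may also assume that $L$ is large. Put $r=c_1\sqrt L$ for a small constant $c_1$. A subscript $i$ refers to $\vartheta_i$.

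In each case we construct a function $D$ with
$$D'(0)=\log(\tau_2/\tau_1),\qquad D''(0)=\sigma_2^2-\sigma_1^2,$$
and apply Lemma 5.2 with $k/R_*\asymp\delta$. Since $\gamma_0=h_1(1)-h_2(1)$, this proves the theorem.

*Case (E).* The exponential series gives $|Ee^{z\xi_1}-1|\le B^2|z|^2$ for $|z|\le1/B$. Hence $\Lambda_i(s)=\log E_ie^{sV}$ is analytic and satisfies
$$|\Lambda_i(s)|\le2B^2|s|^2\qquad\text{for }|s|\le\sqrt N/(2B).\tag{5.7}$$
Put $D(s)=s\log(\tau_2/\tau_1)+\Lambda_2(s)-\Lambda_1(s)$. As $sE_iY^s=\tau_i^se^{\Lambda_i(s)}\phi_i(s)$, integration by parts gives
$$W(s)=-s^2\tau_1^{-s}e^{-\Lambda_1(s)}\int e^{sy}\{G_1(y)-G_2(y)\}\,dy,\qquad|s|\le r,\ \operatorname{Re}s\ge0 .$$
Markov's inequality gives $G_i(y)\le Ce^{y/2}$ for $y\le0$, and $1-G_i(y)\le e^{Cr^2-4ry}$ for $y\ge0$. Using $|G_1-G_2|\le e^{-L/2}|G_1-G_2|^{1/2}$, we obtain $|s^mW(s)|\le e^{Cr^2-L/2}$. For small $c_1$ this is (5.6) with $\ell=L/4$ and $C_1=1$.

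Take $k=\lceil(m+3)J\rceil$ and $R_*=c_2T/k$ with $c_2$ small. Since $k\le C\log T$, the conditions on $r$ and $R_*$ in Lemma 5.2 hold. Furthermore
$$\frac{2R_*}{\sqrt N/(2B)}\le4Bc_2\frac{\log(2+x)}x\le\frac12(2+x)^{-1/2}.$$
On the disc in (5.7) we have $|D|\le CN$. Cauchy's inequalities therefore give, for $|s|\le2R_*$,
$$|D-D_k|\le CN(2+x)^{-k/2}\le CN^{-(m+1)/2}\le R_*^{-m}.$$
The last step uses that $R_*\le C\sqrt N$ and that $N$ is large. So $D$ is $(k,R_*)$-admissible, and $k/R_*\asymp J^2/T\asymp\delta$.

*Case (M).* Now the transform of $V$ need only exist on the imaginary axis. Let $k=\lceil p\rceil-1$, and let $\Lambda_i$ be the polynomial of degree at most $k$ whose derivatives at zero are the cumulants of $V$ under $\vartheta_i$. Taylor expansion of the characteristic function of a shock gives, for real $|\omega|\le c\sqrt N$,
$$\log E_ie^{\mathrm i\omega V}=\Lambda_i(\mathrm i\omega)+\rho_i(\omega),\qquad|\rho_i(\omega)|\le CN^{1-p/2}|\omega|^p,$$
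and the left side is $O(\omega^2)$. Define $D$ as before. It is now a polynomial of degree at most $k$, and so is $(k,R)$-admissible for every $R$.

*Step 1: the imaginary axis.* By Chebyshev's inequality,
$$\int|G_1-G_2|\le\int\min(e^{-L},Cy^{-2})\,dy\le Ce^{-L/2}.$$
Comparing the two characteristic functions of $\log Y$ at $s=\mathrm i\omega$, $|\omega|\le2r$, gives
$$|\phi_1-e^{D+\rho_2-\rho_1}\phi_2|\le e^{Cr^2-L/2}.$$
In this range $|\rho_i|\le Cr^{-m}(c_1/x)^{m+p}$, and $\phi_1$ is bounded. For small $c_1$ we conclude that
$$|W(\mathrm i\omega)|\le r^{-m}e^{-\ell_0}\quad\text{for }|\omega|\le2r,\qquad\ell_0=\min\{L/4,\log(2+x)\}.\tag{5.8}$$

*Step 2: a first bound for $D$.* By (5.2) and Plancherel's theorem, $\omega\mapsto\phi_i(\mathrm i\omega)-h_i(1)$ has bounded $L^2$ norm. It also has a bounded derivative. Its modulus can therefore exceed $h_{min}/4$ in only a bounded number of the intervals $[j,j+1]$.

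Thus $[0,r]$ contains an interval of length $cr$ on which $(\phi_1-W)(\mathrm i\omega)$ and $\phi_2(\mathrm i\omega)$ are bounded and have real part at least $h_{min}/2$. On that interval $D(\mathrm i\omega)$ differs by a constant from the difference of their principal logarithms, so it has bounded oscillation. Since $D$ has bounded degree and $D(0)=0$, it follows that $|D|\le C$ on $|s|\le2r$. In particular $M:=\mu(r/2)+r^{-m}\le C$.

*Step 3: the half-disc.* On $\{|s|\le2r,\ \operatorname{Re}s\ge0\}$ consider
$$F(s)=\Big(\frac s{2r}\Big)^{m-1}\Big(1+\frac{s^2}{4r^2}\Big)W(s).$$
On the circular arc the middle factor has modulus $\operatorname{Re}s/r$. Also $|D|\le C\sup_{\Omega_{r/2}}|D|$ there, because the degree of $D$ is bounded. So (5.4) gives $|F|\le CM$ on the arc. On the diameter, $|F|\le r^{-m}e^{-\ell_0}$ by (5.8).

Seen from any point with $|s|\le r$, the diameter has harmonic measure at least $1-(4/\pi)\arctan(1/2)>1/3$. Since $\log|F|$ is subharmonic,
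$$|F(s)|\le C(r^{-m}e^{-\ell_0})^{1/3}M^{2/3},\qquad|s|\le r,\ \operatorname{Re}s\ge0.\tag{5.9}$$
On $\Omega'_{r/2}$ we have $|s|\ge r/(2k)$, so $\varepsilon(r/2)\le Cr^{-m/3}M^{2/3}\le c_0$. Lemma 5.1 yields $M\le C(r^{-m/3}M^{2/3}+r^{-m})$, and hence $M\le Cr^{-m}$.

Inserting this in (5.9) gives (5.6) with $\ell=\ell_0/3$. Apply Lemma 5.2 with the largest permitted $R_*$. Then $k/R_*\asymp1/(r\ell_0)\asymp\delta$ by (5.1). □

**Proof of the upper bounds in Theorems 3.1 and 3.2.** For Theorem 3.1, let $L\to\infty$ in Theorem 3.4.

For Theorem 3.2 a) we may assume that $n$ is large. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the true $\vartheta$ satisfies (2.1) with probability at least $1-2e^{-2\sqrt n}$. On this event both $\vartheta$ and $\widehat\vartheta$ lie in $\Theta_{\min(N,n)}$, and their distribution functions differ by at most $2n^{-1/4}$. Theorem 3.4 bounds the error by $C\delta_{n,\min(N,n)}^{m+j}$.

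For $N\ge n$ we have $\delta_{n,n}\asymp(\log n)^{-3/2}\le C\delta_{n,N}$. The exceptional event contributes at most $Ce^{-2\sqrt n}$, which is of smaller order. □

### 5.3 Exchanging noise and inefficiency

We now construct pairs of parameters in which almost the same factor of $EY^s$ is assigned once to the noise and once to the inefficiency.

**Lemma 5.3** *Let $b\ge2m+3$, $0<\Delta\le1/b$ and $w=s/(s+b)$. Let*
$$H(s)=\sum_{j\ge1}\alpha_jw^j,\qquad D(s)=\int(e^{sy}-1)\,\nu(dy),$$
*where the real numbers $\alpha_j$ and the finite signed measure $\nu$ satisfy*
$$\sum_j|\alpha_j|(1+jb\Delta)^m\le C\Delta^m,\qquad\sum_j\alpha_j\ge c\Delta^m,\tag{5.10}$$
$$\int y\,\nu(dy)\asymp\Delta^{m+1},\qquad\Big|\int y^2\,\nu(dy)\Big|\ge c\Delta^{m+2},\tag{5.11}$$
$$\int\Psi(\sqrt Ny)\,|\nu|(dy)\le CN.\tag{5.12}$$
*Then there are a constant $\eta\in(0,1]$ and $\vartheta_1,\vartheta_2\in\Theta_N$ with $|\pi_j(\vartheta_1)-\pi_j(\vartheta_2)|\ge c\Delta^{m+j}$ for $j=0,1,2$, such that the characteristic functions $\psi_i$ of $\log Y$ satisfy*
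$$\psi_1(\omega)=\psi_2(\omega)\,e^{\eta(D-H)(\mathrm i\omega)},\qquad|\psi_i(\omega)|\le e^{-\sigma_{min}^2\omega^2/2}.\tag{5.13}$$

**Proof.** *The density.* Let $\mathcal L_j$ be the Laguerre polynomial of degree $j$. For $z\ge0$ its $l$th derivative is bounded by $\binom jle^{z/2}$ (Abramowitz and Stegun, 1964, 22.14.13). Hence $\Gamma_j(u)=\mathcal L_{j-1}(bu)e^{-bu}$ satisfies $|\Gamma_j^{(l)}(u)|\le(bj)^le^{-bu/2}$. Its Laplace transform is $w^j/s$. Define $v_j$ by
$$v_j(e^{-u})=1+\int_0^ue^z\Gamma_j'(z)\,dz .$$
Then $v_j(1)=1$ and $\int_0^1t^sv_j(t)\,dt=w^j/(s+1)$. Since $d/dt=-e^u\,d/du$ and $b/2>m+1$, the function $v_j$ extends to an element of $C^m[0,1]$ with norm at most $C(bj)^m$.

Write $e^{\eta H}=1+\sum_{j\ge1}\beta_jw^j$. The weight $(1+jb\Delta)^m$ is submultiplicative in $j$, so (5.10) gives $\sum|\beta_j|(1+jb\Delta)^m\le C\eta\Delta^m$. Thus $h_2=1+\sum\beta_jv_j$ lies within $C\eta$ of the constant $1$ in $C^m[0,1]$, and
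$$\int_0^1t^sh_2(t)\,dt=\frac{e^{\eta H(s)}}{s+1},\qquad h_2(1)=\exp\Big(\eta\sum_j\alpha_j\Big).$$
Since $H(0)=0$, the function $h_2$ is a density satisfying (A2) when $\eta$ is small.

*The noise.* Fix $\tau_*$ and $\sigma_*$ in the interiors of their ranges, and let $\nu=\nu_+-\nu_-$ be the Jordan decomposition. Let $\Pi_\pm$ be compound Poisson variables with Lévy measures $\eta\nu_\pm/N$. Define the shock $\xi^\pm$ as $\sqrt N(\Pi_\pm-E\Pi_\pm)$ plus an independent centred normal variable of variance $\sigma_*^2$.

Both functions $\Psi$ satisfy $\Psi(y+z)\le\Psi(y)\Psi(z)$. Therefore (5.12) gives
$$E\Psi(\sqrt N\,\Pi_\pm)\le e^{C\eta},\qquad\sqrt N|E\Pi_\pm|\le C\eta,\qquad N\operatorname{Var}(\Pi_\pm)\le C\eta .$$
For small $\eta$, the shocks $\xi^\pm$ thus satisfy (A1) and (A3). Let $V^\pm$ be the normalized sums of $N$ independent copies.

*The pair.* Let $\vartheta_1$ have $h_1\equiv1$, frontier $\tau_*\exp(\eta\int y\,d\nu)$ and noise $V^+$. Let $\vartheta_2$ have density $h_2$, frontier $\tau_*$ and noise $V^-$. Both lie in $\Theta_N$ for small $\eta$. For imaginary $s$,
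$$E_1Y^s=\frac{\tau_*^sEe^{sV^-}}{s+1}\,e^{\eta D(s)},\qquad E_2Y^s=\frac{\tau_*^sEe^{sV^-}}{s+1}\,e^{\eta H(s)}.$$
This and the normal components give (5.13). Finally $\sigma_1^2-\sigma_2^2=\eta\int y^2d\nu$, so the three separations follow from (5.10) and (5.11). □

The next lemma supplies suitable coefficients. Put $\lambda=B/(2\sqrt N)$.

**Lemma 5.4** *There is an integer $A_0\ge4$ with the following property. Let $d\ge1$ and $K\ge A_0d^2$ be integers, let $2m+3\le b\le1/(2\lambda)$, and suppose that $\Delta=d^2/(bK)\ge c\lambda$. Then there are real numbers $\alpha_j$ and a finite signed measure $\nu$ such that:*

*a) the truncated sequence $(\alpha_j)_{j\le K}$ satisfies (5.10);*

*b) $|\alpha_j|\le\Delta^m\exp(2dj/K-\lambda bj)$ for $j>K$;*

*c) $\sum_{j\ge1}\alpha_jw^j=\int(e^{sy}-1)\,\nu(dy)$ for $\operatorname{Re}s\ge0$, the measure $\nu$ satisfies (5.11), and*
$$\int\Psi(\sqrt Ny)\,|\nu|(dy)\le\sum_{l=0}^d\frac{z^{l+1}}{l!},\qquad z=C_\Psi\Delta\sqrt N,\tag{5.14}$$
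*where $C_\Psi$ depends only on $\Psi$.*

**Proof.** We use a polynomial $Q$ of degree at most $d$ such that
$$Q(0)=1,\qquad Q'(0)\le-cd^2,\qquad0\le Q(t)\le\min\{1,\ C(1+d^2t)^{-m-2}\}\quad\text{on }[0,1].$$
For $d<m+2$ take $Q(t)=1-t$. Otherwise take the Jackson kernel
$$Q(\sin^2\theta)=\Big(\frac{\sin d'\theta}{d'\sin\theta}\Big)^{2m+4},\qquad d'=1+\Big\lfloor\frac d{m+2}\Big\rfloor,$$
for which $Q'(0)=-(m+2)(d'^2-1)/3$. The inequalities of V. Markov and Chebyshev (see Borwein and Erdélyi, 1995) give
$$\sup_{[0,1]}|Q^{(l)}|\le\frac{(2d^2)^l}{l!},\qquad|Q(t)|\le(4t)^d\le e^{2dt}\quad\text{for }t\ge1.$$

Put $j_0=K/d^2=1/(b\Delta)$, $q=1-\lambda b$ and
$$\alpha_j=\Delta^mj_0^{-1}\,Q\Big(\frac{j-1}K\Big)\,q^j .$$
Assertion b) and the first inequality in (5.10) follow from the bounds on $Q$. For $j\le K$ we have $\alpha_j\ge0$. For $j\le j_0/4$ we have $Q((j-1)/K)\ge1/2$ and $q^j\ge e^{-\lambda/(2\Delta)}\ge c$. This proves a).

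For c), Newton's formula gives
$$Q\Big(\frac{j-1}K\Big)=\sum_{l=0}^da_l\,j_0^{-l}\binom{j-1}l,$$
where $a_l=d^{-2l}Q^{(l)}(t_l)$ for some $t_l\in[0,l/K]$. Thus $a_0=1$ and $|a_l|\le2^l/l!$. Also $a_1\le-c+2/j_0\le-c/2$ if $A_0$ is large. Since $qw/(1-qw)=qs/\{b(1+\lambda s)\}$, summation over $j$ yields
$$\sum_{j\ge1}\alpha_jw^j=\Delta^m\sum_{l=0}^da_l\Big(\frac{q\Delta s}{1+\lambda s}\Big)^{l+1}.\tag{5.15}$$

Let $\nu_0$ be the unit mass at zero minus the law of the negative of an exponential variable with mean $\lambda$. Then $\int e^{sy}d\nu_0=\lambda s/(1+\lambda s)$, and $\int\Psi(\sqrt Ny)\,d|\nu_0|$ is a finite constant depending only on $\Psi$. Take
$$\nu=\Delta^m\sum_{l=0}^da_l(q\Delta/\lambda)^{l+1}\nu_0^{*(l+1)} .$$
This measure has total mass zero and transform (5.15). Submultiplicativity of $\Psi$ gives (5.14). Differentiating (5.15) at zero gives
$$\int y\,d\nu=q\Delta^{m+1},\qquad\int y^2d\nu=2\Delta^m(a_1q^2\Delta^2-\lambda q\Delta)\le-c\Delta^{m+2}.\qquad\square$$

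### 5.4 Lower bounds

**Proof of the lower bound in Theorem 3.1.** Since the sets $\Theta_N$ decrease, we may assume that $N$ is large. By (5.13), it suffices to apply Lemma 5.3 with $D=H$ and $\Delta\asymp\delta_N$.

In case (M) take $\Delta=1/b=N^{-\kappa}$ and $D=H=\Delta^mw$. Here $-\nu$ is $\Delta^m$ times the law of the negative of an exponential variable with mean $\Delta$. Conditions (5.10) and (5.11) are immediate. The integral in (5.12) is at most $C\Delta^m(\sqrt N\Delta)^p=CN$.

In case (E) apply Lemma 5.4 with
$$d=\lceil\log N\rceil,\qquad K=A_0d^2,\qquad b=\frac{A_1d}{\lambda K},$$
where $A_1\ge3$ is a constant. Then $\lambda b\to0$, $b\to\infty$ and $\Delta=\lambda d/A_1\asymp\delta_N$. The right side of (5.14) is at most $ze^z$, with $z=C_\Psi Bd/(2A_1)$. So (5.12) holds if $A_1$ is large. By b),
$$\sum_{j>K}|\alpha_j|(1+jb\Delta)^m\le\Delta^m\sum_{j>K}(1+j)^me^{-dj/K}=o(\Delta^m).$$
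Hence the full sequence satisfies (5.10), and with this sequence $H=D$. □

**Proof of Theorem 3.2 b).** Put $L=\log n$. If the sample laws under $\vartheta_1$ and $\vartheta_2$ are within $1/2$ in total variation, every estimator has risk at least $|\pi_j(\vartheta_1)-\pi_j(\vartheta_2)|/4$ at one of them. For $x\le1$ the claim therefore follows from Theorem 3.1.

Let $x\ge1$. We may assume that $n$ is large, since the minimax risk is nonincreasing in $n$ and $cL^{-3/2}\le\delta_{n,N}\le C$. Put $b=A_2\sqrt L$ for a large constant $A_2$. Then $\lambda b\le1/2$. It suffices to satisfy the hypotheses of Lemma 5.3 with $\Delta\asymp\delta_{n,N}$ and
$$|(D-H)(\mathrm i\omega)|\le n^{-3}\qquad\text{for }|\omega|\le b/200.\tag{5.16}$$

Indeed, (5.13) then gives, for large $A_2$,
$$\int|\psi_1-\psi_2|\le Cbn^{-3}+Ce^{-cb^2}\le n^{-5/2}.\tag{5.17}$$
By Fourier inversion, the two densities of $\log Y$ differ by at most $n^{-5/2}$. Integrating over $[-n,n]$, and using Chebyshev's inequality outside, bounds their $L^1$ distance by $Cn^{-3/2}$. The sample laws are then within $Cn^{-1/2}$ in total variation.

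In both cases we use Lemma 5.4. We let $H$ be the series truncated at $K$, and $D$ the full series. For complex $|s|\le b/100$ we have $|w|\le1/99$, so by b)
$$|D(s)-H(s)|\le\Delta^m\sum_{j>K}(e^2/99)^j\le\Delta^me^{-K}.\tag{5.18}$$

*Case (E).* Take $K=\lceil3L\rceil$ and $d=\max\{1,\lfloor c_3J\rfloor\}$, where $c_3\le1$ is a small constant. Then $K\ge A_0d^2$, because $d\le C\log L$. Moreover $\Delta\asymp J^2/T\asymp\delta_{n,N}$, and (5.18) gives (5.16).

It remains to check (5.12). In (5.14) we have $z\le C\sqrt N$. If $d=1$, the bound is $z+z^2\le CN$. If $d\ge2$, then $d\le c_3J$ and $z/d\le CJ\sqrt N/T\le Cx$. Therefore
$$\sum_{l=0}^d\frac{z^l}{l!}\le\{e(1+z/d)\}^d\le(2+x)^{Cd}\le N^{Cc_3},$$
with $C$ independent of $c_3$. This is at most $\sqrt N$ for small $c_3$, and (5.12) follows.

*Case (M).* Take $d=1$ and $K=\lceil A_3\min\{L,\log(2+x)\}\rceil$, where $A_3=\max\{A_0,m+p\}$. Then $\Delta\asymp\delta_{n,N}$ by (5.1), and (5.12) holds as above. If $L\le\log(2+x)$, then (5.18) gives (5.16).

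Otherwise we move the remaining discrepancy into the tails of the shocks. Let $\chi$ be a smooth even real function that equals $1$ on $[-1/200,1/200]$ and vanishes outside $[-1/150,1/150]$. By (5.18) and Cauchy's inequalities, the derivatives of $u\mapsto\chi(u)(H-D)(\mathrm ibu)$ up to order $\lceil p\rceil+2$ are $O(\Delta^me^{-K})$. Consequently
$$\chi(\omega/b)\,(H-D)(\mathrm i\omega)=\int e^{\mathrm i\omega y}\,\nu_1(dy),$$
where $\nu_1$ has a real density bounded in modulus by $C\Delta^me^{-K}b(1+b|y|)^{-p-2}$.

The left side vanishes to order at least $K+1\ge3$ at zero. So the moments of $\nu_1$ of orders $0$, $1$ and $2$ vanish. Since $\Delta\le1/b$ and $K\ge(m+p)\log x$,
$$\int\Psi(\sqrt Ny)\,d|\nu_1|\le Cb^{-m}e^{-K}\Big(\frac{\sqrt N}b\Big)^p\le CNx^{m+p}e^{-K}\le CN .$$
Replacing $\nu$ by $\nu+\nu_1$ thus preserves (5.11) and (5.12), and it makes the left side of (5.16) zero. □

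**Proof of Corollary 3.3.** The upper bound over $\Theta_\infty$ follows from Theorem 3.2 a), since $\Theta_\infty\subset\Theta_n$.

For the lower bound, fix a large $n$ and let $N\to\infty$ in the construction for case (E). The separations remain at least $cL^{-3(m+j)/2}$. Replace $V^\pm$ by centred normal variables with the same variances. By (5.7) and Cauchy's inequalities, this changes each $\psi_i$ by a quantity that tends to zero locally uniformly. By dominated convergence, (5.17) still holds up to a factor $2$ for large $N$. The two new parameters lie in $\Theta_\infty$, which proves the first assertion.

It remains to determine when $\delta_{n,N_n}=O(L^{-3/2})$. In case (E),
$$T\delta_{n,N}=J^2+\frac{T\log N}{\sqrt N}.$$
If this is bounded, then $N\to\infty$ and $2+x\ge N^{\epsilon}$ for some $\epsilon>0$. Hence eventually $N\ge T^{2+\epsilon'}$ for some $\epsilon'>0$. Conversely, this last inequality makes both terms bounded. Since $T^2=(\log n)^3$, it is the stated condition.

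In case (M), the last term of $\delta_{n,N}$ is $O(L^{-3/2})$ exactly when $\liminf(\log N_n)/L>0$. The term $N^{-\kappa}$ is then negligible. □
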